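# Shortest Path Feature Vectors of One-Cluster and Two-Cluster Graphs at All Sublinear Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the feature vectors of the shortest path kernel for an Erdős–Rényi graph and a planted partition graph, both of mean degree $c>1$, the latter with cluster strength $\alpha$. Assuming that paths appear independently, Hermansson, Johansson and Watanabe derived that, for constant $d$, the expected numbers of nodes at distance $d$ from a source agree within a factor $1\pm2/(c-1)$. We prove without that assumption that their ratio tends to $1$ for every $d=o(n)$, with an explicit error bound. For large $c$, both the range of $d$ and the exponents in the bound are optimal. We also compare the random vectors themselves, and show that their total variation distance tends to $0$ if and only if $c\alpha^4<1$.

## 1 Introduction

The shortest path kernel of Borgwardt and Kriegel [3] represents a graph by its histogram of distances. Hermansson, Johansson and Watanabe [8] asked how well this representation separates sparse random graphs with one cluster from those with two. Their Theorem 1 concerns the expected number of nodes at distance $d$ from a fixed source. It says that the two models agree within a factor $1\pm2/(c-1)$, up to a relative error $O(1/n)$, when $d$ is constant and $c\ge2+\sqrt3$. The derivation treats different paths as independent, following [6]. In a footnote, the authors express the belief that the picture is similar for every $d$.

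Branching process methods cover part of this question. For constant $d$, the ratio tends to $1$ by local convergence [2], and neighbourhoods can be coupled with trees to logarithmic depth [12]. The law of a typical distance is described in [5] for rank-one models. Barbour and Reinert [1] approximate it for multitype intersection graphs with polynomially small additive error, and state an analogue for block models. Loomba and Jones [10] derive approximate recursions for it. Additive errors of this size say nothing about the ratio beyond a constant multiple of $\log n$, where the probabilities are smaller than the errors. Riordan and Wormald [13] analyse exceptionally long distances in the Erdős–Rényi graph, still on the logarithmic scale.

We bound the *relative* error for all $d$ up to a small multiple of $n$. Up to logarithmic factors, the bound is
$$\frac dn+n^{-\min\{1,\ 2\log(1/\alpha)/\log c\}}.$$
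This confirms the belief in [8] for all $d=o(n)$ and all $c>1$. We also prove lower bounds for both terms.

We then pass from expectations to distributions. The whole feature vector of a source has asymptotically the same law in the two models exactly when $c\alpha^4<1$. In comparison, Mossel, Neeman and Sly [12] showed that the graphs themselves become distinguishable at the Kesten–Stigum threshold $c\alpha^2=1$.

Several ingredients are classical: Lindeberg's replacement method, the subcriticality of the graph outside its giant component, and the Kesten–Stigum martingale [9]. Massoulié [11] used joint estimates for the sizes and label sums of spheres. The picture of a long shortest path as two trees attached to a short middle part appears in [13].

Section 2 fixes notation and Section 3 describes the models. Section 4 contains the theorems, with the proofs of the lemmas at its end. Section 5 lists what remains open.

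## 2 Preliminaries

Fix a source $s$ and a target $t\ne s$, and write $\operatorname{dist}$ for their distance. Let $n_d$ be the number of nodes at distance $d$ from $s$. As in the analysis of [8], we call $\mathbf v=[n_1,n_2,\dots]$ the *shortest path index (SPI) feature vector*. Counting all pairs of nodes instead multiplies expectations by $n/2$, so our results on ratios of expectations hold for that version too.

The parameters $c>1$ and $0<\alpha<1$ are fixed, and $n$ is even and large. Implied constants may depend on $c$ and $\alpha$. Those in $O_\alpha$ and $O_\kappa$ depend only on the subscript. The notation $\tilde O$ also hides a fixed power of $\log n$. We put $m=\lfloor\log^2n\rfloor$, and call a quantity or an event *negligible* if its size or probability is $e^{-\Omega(\log^3n)}$.

Stirling's and Taylor's formulas give, with an absolute constant $C_0$,
$$2^{-K}\binom K{(K+y)/2}=\frac{C_0}{\sqrt K}\exp\Big(-\frac{y^2}{2K}+O\Big(\frac1K+\frac{y^4}{K^3}\Big)\Big)\qquad(|y|\le K/2),\tag{1}$$
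$$\frac{1-e^{-x-y}}{1-e^{-x}}=1+\frac y{e^x-1}+O(y^2/x)\qquad(x>0,\ |y|\le1).\tag{2}$$

Besides standard concentration inequalities and the Berry–Esseen theorem, we use three published results.

* **Harris [7].** Under a product measure, conditioning on a decreasing event does not increase the mean of an increasing function.
* **Ehm [4].** A sum of $U$ independent indicators, with means $\pi_i$ averaging $\bar\pi$, is within total variation distance $\sum_i(\pi_i-\bar\pi)^2/(U\bar\pi(1-\bar\pi))$ of $\mathrm{Bin}(U,\bar\pi)$.
* **Kolmogorov–Rogozin [14].** If $W$ is a fixed nonconstant random variable, every atom of a signed sum of $z$ independent copies of $W$ has mass $O(z^{-1/2})$.

## 3 Random Graph Models

We use the models of [8], where $c$ and $\alpha$ are called $c_0$ and $\alpha_0$. The *one-cluster graph* is $G(n,p_1)$ with $p_1=c/n$. In the *two-cluster graph*, the nodes have uniformly random labels $\sigma_v=\pm1$ with sum zero. Edges appear independently, with probabilities
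$$p_2=(1+\alpha)p_1,\qquad q_2=(1-\alpha+2\alpha/n)p_1$$
for equal and unequal labels respectively. Every node has expected degree $(n-1)p_1$ in both models.

We write $\mathbb P_z$ for the $z$-cluster model and $g_z(d)=\mathbb P_z(\operatorname{dist}=d)$, so that $\mathbb E[n_d^{(z)}]=(n-1)g_z(d)$. Let $\rho>0$ solve $\rho=1-e^{-c\rho}$, and recall that $c(1-\rho)<1$. Put
$$\lambda=c\alpha,\qquad \nu=\max\{1/2,\ \log_c\lambda\}<1,\qquad\varepsilon_n=n^{2\nu-2}.$$
Write the probability that $uv$ is absent as $e^{-a_1}$ in the first model and $e^{-a-b\sigma_u\sigma_v}$ in the second. Then
$$a=\frac cn+O(n^{-2}),\qquad b=\frac\lambda n+O(n^{-2}),\qquad a-a_1=\frac{\lambda+\lambda^2/2}{n^2}+O(n^{-3}).\tag{3}$$

We also use both models on $N$ nodes, where $(1-2\delta_0)n\le N\le n$, with the same edge probabilities. Here $\delta_0\in(0,1/10]$ satisfies $c(1-2\delta_0)>1$, and $\delta_0=1/10$ if $c\ge2$. A labelling is *balanced* if its sum is zero.

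Let $A_k$ and $B_k$ be the spheres of radius $k$ around $s$ and $t$. Let $Z_k$ and $M_k$ be the size and label sum of $A_k$, and put
$$T_k=\sum_{j\le k}Z_j,\qquad S_k=\sum_{j\le k}M_j,\qquad X_k=\sum_{j\le k}|M_j|,\qquad U_k=N-T_k.$$
Let $\mathcal F_k$ record $A_0,\dots,A_k$ and their labels. In the balanced two-cluster model, given $\mathcal F_k$, the numbers of nodes with each label in $A_{k+1}$ are independent, with laws
$$\mathrm{Bin}\big((U_k\mp S_k)/2,\ \pi^\pm\big),\qquad\pi^\pm=1-e^{-aZ_k\mp bM_k}.\tag{4}$$
In the one-cluster model, $Z_{k+1}$ has law $\mathrm{Bin}(U_k,\pi)$ with $\pi=1-e^{-a_1Z_k}$.

## 4 Analysis

### 4.1 Comparison of Expected SPI Feature Vectors

**Theorem 1.** *For every $c>1$ and $0<\alpha<1$ there are $C,\delta>0$ such that, for large $n$ and all $1\le d\le\delta n$,*
$$\left|\frac{\mathbb E[n_d^{(2)}]}{\mathbb E[n_d^{(1)}]}-1\right|\le\frac{Cd}n+\frac{\min\{c^d,n\}^{2\nu-1}}n\log^Cn.$$
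*In particular, the ratio tends to $1$ whenever $d=o(n)$.*

**Remark.** We have $c^{2\nu-1}=\max\{1,c\alpha^2\}$. The second term is always $\tilde O(\varepsilon_n)$, and it is $\tilde O(1/n)$ if $d$ is constant or $c\alpha^2\le1$.

We first treat $d\le m$ and then reduce longer distances to this case. The first part needs two lemmas.

**Lemma 1.** *Fix a labelling that uses each label at least $n/3$ times. In both models:*

*(a) $\mathbb P(\operatorname{dist}=d)\ge n^{-1}e^{-O(d)}$ for $1\le d\le n/4$.*

*(b) Outside a negligible event, $|A_i||B_j|\le n\log^3n$ for all $i,j\le m$ with $i+j+2\le\operatorname{dist}$.*

*(c) For $d\le m$, deleting a given node $v\ne s,t$ changes $\mathbb P(\operatorname{dist}=d)$ by a factor $1+\tilde O(1/n)$.*

**Lemma 2.** *In the balanced two-cluster model, outside a negligible event, the following hold for all $j\le k\le m$.*

*(a) $Z_k=\tilde O(c^{k-j}Z_j)$ and $U_k=\Omega(n)$. This also holds in the one-cluster model.*

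*(b) If $Z_k\ge1$ and $T_k\le n^{2/3}$, then $T_k=\tilde O(Z_k)$.*

*(c) $|M_k|=\tilde O(Z_k^\nu)$, and hence $|S_k|=\tilde O(T_k^\nu)$.*

**Proof of Theorem 1 for $d\le m$.** We prove this case for every even $N$ in our range. Put $\Gamma=\min\{c^d,n\}$.

*Exploration.* Grow balls around $s$ and $t$, and call their outermost spheres the frontiers. At each step, stop if an edge joins the frontiers. Otherwise expand the smaller frontier, breaking ties in favour of $s$, and stop if the new sphere is empty.

A *history* $\omega$ of length $k$ lists the labelled spheres after $k$ steps without stopping. Its two balls are disjoint, and their radii sum to $k$. Let $Z,Z'$ be the frontier sizes and $M,M'$ their label sums. Let $S,S'$ be the label sums of the balls, $R$ their total size, and $U=N-R$.

Call a history of length $k<d$ *regular* if, with suitable fixed logarithmic factors,
$$R^2=\tilde O(\Gamma),\qquad R=\tilde O(\min\{Z,Z'\}),\qquad\text{every sphere has label sum }\tilde O(R^\nu).\tag{5}$$

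Irregular histories have negligible total probability. Indeed, an expanded sphere has size $\tilde O(\sqrt n)$ by Lemma 1(b), and so does its successor by Lemma 2(a). By Lemma 2(b), each ball is at most $\tilde O(1)$ times as large as its frontier. Each frontier is a root or grew from a sphere no larger than the other ball, so $Z$ and $Z'$ agree within a factor $\tilde O(1)$. Finally, $ZZ'=\tilde O(c^k)$, and Lemma 2(c) bounds the label sums.

*Reversing labels.* Let $\bar\omega$ be $\omega$ with all labels in the ball of $t$ reversed. This preserves regularity. The probability of $\omega$ is a product of three factors.

The labels contribute $\binom U{(U-S-S')/2}/\binom N{N/2}$. The pairs inside each ball contribute the same factor to $\omega$ and $\bar\omega$. The third factor says that no edge leaves a ball from its interior. With $S_\circ=S-M$ and $S'_\circ=S'-M'$, the sum of $\sigma_u\sigma_v$ over these forbidden pairs is $-S_\circ S-S'_\circ S'-S_\circ S'_\circ$.

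So for regular $\omega$, formula (1) gives
$$\log\frac{\mathbb P_2(\omega)}{\mathbb P_2(\bar\omega)}=2bS_\circ S'_\circ-\frac{2SS'}U+\tilde O(1/n)=\tilde O(R^{2\nu}/n).\tag{6}$$

*Replacing one step at a time.* Let $h_\ell(z,z',u)$ be the probability that two fixed disjoint sets of sizes $z,z'$ are at distance $\ell$ in $G(z+z'+u,p_1)$. It is zero if either set is empty. For $k<d$, put $H_k=h_{d-k}(Z,Z',U)$ after $k$ steps, with $H_k=0$ if the exploration has stopped. Put $H_d=\mathbf 1[\operatorname{dist}=d]$ and $y_k=\mathbb E_2H_k$. Then $y_0=g_1(d)$ and $y_d=g_2(d)$.

Take a regular history of length $k\le d-2$, and suppose by symmetry that the side of $s$ is expanded next. With $f(y)=h_{d-k-1}(y,Z',U-y)$, we have
$$H_k=e^{-a_1ZZ'}\,\mathbb Ef(Y_1),\qquad\mathbb E_2[H_{k+1}\mid\omega]=e^{-aZZ'-bMM'}\,\mathbb Ef(Y_2).$$
Here $Y_1\sim\mathrm{Bin}(U,\pi)$. The variable $Y_2$ counts the unrevealed nodes selected when each is selected independently with probability $\pi^\pm$, according to its label.

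In the graph defining $f$, rank the $U$ nodes outside the set of size $Z'$ by their distance from that set. This shows that
$$f(y)=\sum_r\gamma_r\,\mathbb P(\text{a uniform }y\text{-subset of }\{1,\dots,U\}\text{ has minimum }r),$$
where $\gamma_r\in[0,1]$ is the probability that the node of rank $r$ has distance $d-k-1$. It therefore suffices to compare the laws of this minimum. For $Y_1$ and $Y_2$, it equals $r$ with probabilities
$$\pi e^{-a_1Z(r-1)}\qquad\text{and}\qquad\mathbb E\big[\pi^{\zeta_r}e^{-aZ(r-1)-bM\Sigma}\big].\tag{7}$$
Here $\zeta_1,\dots,\zeta_U$ are the unrevealed labels in random order, and $\Sigma=\sum_{i<r}\zeta_i$. Both probabilities are negligible if $r>n\log^3n/Z$.

For smaller $r$, put $\beta=R^{2\nu-1}/n$ and $x=\mathbb E\zeta_r=-(S+S')/U$. By (5),
$$|xM|/Z+M^2/(nZ)+1/n=\tilde O(\beta),\qquad b|M|r=\tilde O(|M|/Z).$$
By (2), $\pi^{\zeta}/\pi=1+\chi\zeta+\tilde O(\beta)$, where $\chi=O(|M|/Z)$. Hoeffding's inequality for sampling without replacement gives $|\Sigma|\le r|x|+\sqrt{r\log^3n}$ outside a negligible event, and then $(bM\Sigma)^2=\tilde O(\beta)$.

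Up to a negligible additive error, the second probability in (7) is thus the first multiplied by
$$\mathbb E[(1+\chi\zeta_r)(1-bM\Sigma)]+\tilde O(\beta)=1+\tilde O(\beta).$$
The last equality uses $\mathbb E\Sigma=(r-1)x$ and $\mathbb E[\zeta_r\Sigma]=O(r(x^2+1/n))$. Hence, up to a negligible error,
$$\mathbb E_2[H_{k+1}\mid\omega]=H_k\big(1-bMM'+\tilde O(\beta+R^{4\nu}/n^2)\big).$$

Now average over $\omega$, pairing $\omega$ with $\bar\omega$. They have the same sizes and opposite values of $MM'$. By (6), we may therefore replace $MM'$ by $\tilde O(R^{4\nu}/n)$. Iterating over $k$, and absorbing negligible errors by Lemma 1(a), gives
$$y_{d-1}=g_1(d)\big(1+\tilde O(\Gamma^{\nu-1/2}/n+\Gamma^{2\nu}/n^2)\big).\tag{8}$$

In the last step, $H_{d-1}=1-e^{-a_1ZZ'}$ and $\mathbb E_2[H_d\mid\omega]=1-e^{-aZZ'-bMM'}$. By (2), the second divided by the first is
$$1+\frac{bMM'}{e^{a_1ZZ'}-1}+\tilde O(R^{4\nu-2}/n).$$
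The coefficient of $MM'$ depends only on the sizes and is $\tilde O(R^{-2})$. The same pairing, together with (8), gives $g_2(d)=g_1(d)(1+\tilde O(\Gamma^{2\nu-1}/n))$. $\square$

For longer distances we shorten the path from its ends. A *twig at $s$* is a tree with at most $m$ nodes that forms the $s$-side of a bridge $ss'$ separating $s$ from $t$. There is at most one. To remove it, delete its nodes and make $s'$ the new root. Twigs at $t$ are defined symmetrically.

Given $\operatorname{dist}=d>m$, try to remove exactly $d-m$ twigs, first at $s$ for as long as possible and then at $t$. If this succeeds, call the removed twigs, their bridges and the final roots $s',t'$ the *frame* $F$. Let $T$ be the sum of the twig sizes and $Q$ the sum of their squares. Thus $d-m\le T\le Q$.

**Lemma 3.** *Fix $\kappa\in(c(1-\rho),1)$. There is $\delta>0$ such that, in both models and for $m<d\le\delta n$,*
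$$\mathbb P(\text{failure}\mid\operatorname{dist}=d)=O_\kappa(cd/n),\qquad\mathbb E[Q\mathbf 1_{\text{success}}\mid\operatorname{dist}=d]=O_\kappa(d).$$
*Without conditioning, all finite distances are less than $m$ with probability $1-e^{-\Omega(m)}$.*

Let $\mathcal D=\{\operatorname{dist}=m\}$, and let $\mathcal D^*$ be the event that $\mathcal D$ holds and there is no twig at $s$. Write $P_N$ for the one-cluster law on $N$ nodes. Write $P_{N,D,\tau}$ for the two-cluster law on $N$ nodes with label sum $D$ and root labels $\tau\in\{\pm1\}^2$.

**Lemma 4.** *Let $\mathcal E\in\{\mathcal D,\mathcal D^*\}$ and $N\ge(1-\delta_0)n$. Then $P_N(\mathcal E)\ge e^{-O(m)}$. Moreover, there are four numbers $\psi_N(\tau)\ge0$, with average $1+\tilde O(\varepsilon_n)$, such that for $|D|\le n^{2/3}$,*
$$P_{N,D,\tau}(\mathcal E)/P_N(\mathcal E)=\psi_N(\tau)+\tilde O((|D|+1)/n).\tag{9}$$

**Proof of Theorem 1 for $d>m$.** Let $\mathcal G_F$ be the event that $\operatorname{dist}=d$ and the frame is $F$. Put $\mathcal E=\mathcal D$ if $t'=t$, and $\mathcal E=\mathcal D^*$ otherwise. Then $\mathcal G_F$ holds exactly when the edges meeting the removed nodes are the $T$ edges of $F$, and the remaining graph, rooted at $s',t'$, lies in $\mathcal E$.

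Consider a frame with $Q\le\delta_1n$. Here $\delta_1=\min\{\delta_0,\eta/c\}$, and $\eta>0$ is small in terms of $\alpha$. On labellings of its $T+2$ nodes, define the probability measure
$$\mu_F(\sigma)=2^{-T-2}\prod_{uv\in F}(1+\alpha\sigma_u\sigma_v).$$
Under $\mu_F$, the pair $\tau=(\sigma_{s'},\sigma_{t'})$ is uniform, and each other node copies its parent's label with probability $(1+\alpha)/2$. Let $-D$ be the label sum of the removed nodes.

Reveal the labels outward from $s'$ and $t'$, one twig at a time. If the twigs on one side have sizes $w_1,w_2,\dots$, then step $i$ changes the conditional mean of $D$ by at most $2\sum_{j\ge i}\alpha^{j-i}w_j$. Here step $0$ reveals the root, and $w_0=0$. The squares of these bounds sum to $O_\alpha(Q)$. Azuma's inequality gives
$$\mu_F(|D|\ge y)\le2\exp(-y^2/O_\alpha(Q)).\tag{10}$$

The two-cluster probability of seeing both the labelling $\sigma$ and the prescribed edges and non-edges at the removed nodes is the corresponding one-cluster probability times $\mu_F(\sigma)$, times three corrections.

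* The balance condition contributes $\exp(O_\alpha((T+D^2)/n))$, by (1).
* The $T$ edges contribute $\exp(O_\alpha(T/n))$.
* The non-edges, whose number $J$ lies in $[Tn/2,Tn]$, contribute $\exp(-(a-a_1)J-b\sum\sigma_u\sigma_v)$. The sum is within $T$ of $-(D^2+T)/2$.

Therefore, with $N=n-T$,
$$\frac{\mathbb P_2(\mathcal G_F)}{\mathbb P_1(\mathcal G_F)}=e^{-(a-a_1)J}\,\mathbb E_{\mu_F}\Big[\Lambda\,\frac{P_{N,D,\tau}(\mathcal E)}{P_N(\mathcal E)}\Big],\qquad\log\Lambda=O_\alpha\Big(\frac{c(T+D^2)}n\Big).\tag{11}$$

By (10) and the choice of $\delta_1$, we have $\mathbb E|\Lambda-1|=O_\alpha(cQ/n)$ and $\mathbb E\Lambda^2=O(1)$. The event $|D|>n^{2/3}$ has probability $e^{-\Omega(n^{1/3})}$. Its contribution is negligible, by Cauchy–Schwarz and the bound $P_N(\mathcal E)\ge e^{-O(m)}$.

On its complement we apply (9), noting that $\psi_N\le5$. The error term of (9) contributes $\tilde O(\sqrt Q/n)$, which is at most $Q/n+\tilde O(1/n)$. Thus
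$$\mathbb P_2(\mathcal G_F)=\mathbb P_1(\mathcal G_F)\,e^{-(a-a_1)J}\big(1+O_\alpha(cQ/n)+\tilde O(\varepsilon_n)\big).\tag{12}$$

By Lemma 3 and Markov's inequality, the frames with $Q\le\delta_1n$ account for a fraction $1-O(d/n)$ of $g_z(d)$ in each model. Also $(a-a_1)J=O(Q/n)$, and $\sum_FQ\,\mathbb P_1(\mathcal G_F)=O(d)\,g_1(d)$. For small enough $\delta$, summing (12) gives $g_2(d)/g_1(d)=1+O(d/n)+\tilde O(\varepsilon_n)$. $\square$

### 4.2 Sharpness of the Comparison

Write $r_d=\mathbb E[n_d^{(2)}]/\mathbb E[n_d^{(1)}]$.

**Theorem 2.**

*(a) $1-r_2=\Theta(1/n)$.*

*(b) If $c\alpha^2>1$ and $\sqrt{\log n}\le d\le\log_cn-\sqrt{\log n}$, then $1-r_d=\Omega((c\alpha^2)^d/n)$.*

*(c) If $c$ is large enough in terms of $\alpha$, there are $C,\delta>0$ such that $r_d\le e^{-d/n}$ whenever $n^{2\nu-1}\log^Cn\le d\le\delta n$.*

**Remark.** By (a) and (b), $\max_{d\le m}|r_d-1|=n^{2\nu-2+o(1)}$ for all $c$ and $\alpha$. For large $c$, the bound of Theorem 1 equals $\max_{j\le d}|r_j-1|$ up to a factor $n^{o(1)}$ throughout $2\le d\le\delta n$. In that case convergence fails when $d$ is any sufficiently small fixed multiple of $n$.

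**Lemma 5.** *Let $c\alpha^2>1$, consider the two-cluster model on $n$ nodes, and put $V_k=\sum_{j<k}T_j/n$.*

*(a) There is $\theta_0>0$ such that, outside a negligible event, every $k\le m$ with $V_k\le\theta_0$ satisfies*
$$S_k=\Big(\frac\lambda{\lambda-1}+O(V_k)\Big)M_k+\tilde O(\sqrt{T_k}),$$
*where the coefficient of $M_k$ is at least $1$.*

*(b) For every $\epsilon>0$ there is $\eta>0$ such that the following holds for all large fixed $K$ and large $n$. With probability at least $\rho-\epsilon$, we have $|M_k|\ge\eta\lambda^k$ for all $K\le k\le\log_cn-K$. This holds for the spheres around both $s$ and $t$ with probability at least $\rho^2-\epsilon$.*

**Proof of Theorem 2.** (a) Given the labels, let $p_{uv}$ be the edge probabilities, and put
$$w_t=\sum_{v\ne s,t}p_{sv}p_{vt}=(c^2+\lambda^2\sigma_s\sigma_t)/n+O(n^{-2}).$$
Then $\mathbb E[n_2]=\sum_t(w_t-p_{st}w_t-w_t^2/2)+O(n^{-2})$, and $\sum_tw_t=((n-1)p_1)^2-\sum_vp_{sv}^2$. The one-cluster model is the case $\lambda=0$. Hence
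$$\mathbb E[n_2^{(1)}]-\mathbb E[n_2^{(2)}]=(\lambda^2+\lambda^3+\lambda^4/2)/n+O(n^{-2}),$$
while $\mathbb E[n_2^{(1)}]\to c^2$.

(b) Here $\nu>1/2$, and both $\Gamma=c^d$ and $n/\Gamma$ exceed every power of $\log n$. Counting paths gives $g_1(d)\le\Gamma/n$. It therefore suffices to show that $g_1(d)-g_2(d)=\Omega(\Gamma^{2\nu}/n^2)$. By (8), $y_{d-1}-g_1(d)=o(\Gamma^{2\nu}/n^2)$, so only the last step matters.

By Lemma 5(a), we may add to the definition of regularity that $S=\frac\lambda{\lambda-1}M+\tilde O(\sqrt R)$, and likewise for $S'$. These conditions survive label reversal. Then (6) becomes
$$\log\frac{\mathbb P_2(\omega)}{\mathbb P_2(\bar\omega)}=-\frac{2\lambda}{\lambda-1}\frac{MM'}n+\tilde O(R^{\nu+1/2}/n).\tag{13}$$
Summing over regular histories of length $d-1$,
$$y_d-y_{d-1}=\sum_\omega\mathbb P_2(\omega)\,e^{-a_1ZZ'}(1-e^{-bMM'})+\tilde O(\Gamma/n^2).$$
Use $1-e^{-w}\le w-w^2/3$, valid for small $|w|$. In the linear term, pair $\omega$ with $\bar\omega$. The main term of (13) has the opposite sign to $MM'$, so the linear term is at most $\tilde O(\Gamma^{3\nu/2+1/4}/n^2)$. This is $o(\Gamma^{2\nu}/n^2)$. Since $a_1ZZ'=o(1)$,
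$$y_d-y_{d-1}\le-\Omega(n^{-2})\sum_\omega\mathbb P_2(\omega)(MM')^2+o(\Gamma^{2\nu}/n^2).$$

We have $\mathbb P_2(\operatorname{dist}<d)=O(\Gamma/n)=o(1)$. So with probability bounded away from zero, the event of Lemma 5(b) holds at both roots and the exploration yields a regular history of length $d-1$. The frontier of larger radius then has $\Omega(\lambda^{d/2})$ nodes. By (5) and Lemma 2(a), both radii exceed $K$. Hence $|MM'|\ge\eta^2\lambda^{d-1}=\Omega(\Gamma^\nu)$, which proves (b).

(c) For $c\ge2$ we may take $\kappa=1/2$. The failures and the frames with $Q>\delta_1n$ then have conditional probability $O_\alpha(cd/n)$. For $d\ge2m$ we have $T\ge d/2$, so (3) gives $(a-a_1)J\ge\lambda^2d/(8n)$. Summing (12) yields
$$\log r_d\le-\big(c^2\alpha^2/8-O_\alpha(c)\big)\,d/n+\tilde O(\varepsilon_n).$$
For large $c$ and $C$, this is at most $-d/n$. $\square$

### 4.3 Comparison of Random SPI Feature Vectors

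Let $\mathrm{TV}_n$ be the total variation distance between the laws of the fixed-source vector $\mathbf v$ in the two models.

**Theorem 3.**

*(a) If $c\alpha^4<1$, then $\mathrm{TV}_n=\tilde O(n^{2\nu-3/2})\to0$.*

*(b) If $c\alpha^4=1$, then $\liminf\mathrm{TV}_n>0$.*

*(c) If $c\alpha^4>1$, then $\mathrm{TV}_n\to\rho$.*

**Remark.** The three cases are $\nu<3/4$, $\nu=3/4$ and $\nu>3/4$. In case (a), every classifier based on $\mathbf v$ has accuracy $1/2+o(1)$ on equally likely classes. This includes the range $c^{-1/2}<\alpha<c^{-1/4}$ above the Kesten–Stigum threshold.

**Proof.** Put $\Delta=Z_{k+1}-U_k(1-e^{-a_1Z_k})$. This is a function of $\mathbf v$, with conditional mean zero in the one-cluster model. Dropping the index $k$, (3) and (4) give
$$\mathbb E_2[\Delta\mid\mathcal F_k]=-e^{-aZ}\big(U(\cosh bM-1)+S\sinh bM\big)+O(Z/n).\tag{14}$$

(a) Suppose $Z\ge1$ and the bounds of Lemma 2 hold at time $k$. Let $\bar\pi=\mathbb E_2[Z_{k+1}\mid\mathcal F_k]/U$. The numbers $\pi,\bar\pi,\pi^\pm$ are of order $Z/n$ and bounded away from $1$.

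By Ehm's bound, the conditional law of $Z_{k+1}$ is within $O(M^2/(nZ))$ of $\mathrm{Bin}(U,\bar\pi)$. By Pinsker's inequality, that law is within $O(|\bar\pi-\pi|\sqrt{U/\pi})$ of $\mathrm{Bin}(U,\pi)$. By (14) and Lemma 2(c), the sum of these distances is
$$O\Big(\frac{M^2+|SM|+Z}{n\sqrt Z}\Big)=\tilde O(n^{2\nu-3/2}).$$
Couple the sphere sizes step by step for $m$ steps. By Lemma 3, both searches have ended by then with probability $1-e^{-\Omega(m)}$. This proves (a).

For (b) and (c), fix a small $\epsilon>0$ and take $k=\lfloor\log_cn\rfloor-K$, with $K$ a large constant. Since $\mathbb EV_k=O(c^{-K})$, we have $V_k\le\theta_0$ with probability at least $1-\epsilon$. On that event, outside a negligible one, Lemma 5(a) gives $SM\ge M^2-\tilde O(\sqrt n)|M|\ge-\tilde O(n)$. Thus
$$\mathbb E_2[\Delta\mid\mathcal F_k]\le-\Omega(M^2/n)+\tilde O(1).\tag{15}$$
By Lemma 5(b), both $V_k\le\theta_0$ and $|M|=\Omega(n^\nu)$ hold with probability at least $\rho-2\epsilon$. In both models, the conditional variance of $\Delta$ is at most $n$, and it is $\Omega(Z)$ outside a negligible event.

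(b) Let $\mathcal B=\{V_k\le\theta_0,\ Z_k\ge n^{2/3}\}$, an event determined by $\mathbf v$. On $\mathcal B$, apply the Berry–Esseen theorem conditionally on $\mathcal F_k$. The probability of $\Delta<0$ is $1/2+o(1)$ in the first model. In the second it is at least $1/2-o(1)$, by (15). It exceeds $1/2$ by a constant when $|M|=\Omega(n^{3/4})$, in which case $Z_k\ge n^{2/3}$ automatically. So the expectations of $\mathbf 1_{\mathcal B}(\mathbf 1[\Delta<0]-1/2)$ in the two models differ by $\Omega(1)$.

(c) By (15) and Chebyshev's inequality, the event $\Delta<-\sqrt n\log n$ has probability $o(1)$ in the first model and at least $\rho-2\epsilon-o(1)$ in the second. Hence $\liminf\mathrm{TV}_n\ge\rho$.

Conversely, the probability of each fixed finitely supported vector has the same limit in both models. This limit is its probability as the sequence of generation sizes of a Poisson($c$) branching process. These limits sum to $1-\rho$, so $\limsup\mathrm{TV}_n\le\rho$. $\square$

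### 4.4 Proofs of the Lemmas

All edge probabilities lie in $[(1-\alpha)c/n,\,2c/n]$.

**Proof of Lemma 1.** (a) There are at least $(n/2)^{d-1}$ possible paths of length $d$ from $s$ to $t$. Each is the entire component of $s$ with probability at least $((1-\alpha)c/n)^d(1-2c/n)^{n(d+1)}$. These events are disjoint.

(b) Two disjoint balls of radii $i,j$ can be revealed without examining $A_i\times B_j$. These pairs contain no edge with probability $e^{-\Omega(|A_i||B_j|/n)}$. Take a union bound over $i,j$.

(c) If the distance is $d$ in $G$ but not in $G-v$, then $v$ lies on every shortest path. At most $d$ non-root nodes do so, and those with equal labels are exchangeable. This case therefore has conditional probability $O(d/n)$.

If the distance is $d$ in $G-v$ but smaller in $G$, then $v$ has neighbours in spheres $A_i,B_j$ of $G-v$ with $i+j+2<d$. When $G-v$ satisfies (b), this has conditional probability at most $d^2n\log^3n\,(2c/n)^2$. Part (a) absorbs the negligible exception. $\square$

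**Proof of Lemma 2.** (a) For $0\le\theta\le1$,
$$\mathbb E[e^{\theta Z_{i+1}}\mid\mathcal F_i]\le e^{c\theta(1+\theta)Z_i}.$$
Iterate this from $\theta=\eta c^{j-k}$, with $\eta$ small. The factors $1+\theta$ have product at most $2$, so $\mathbb E[\exp(\eta c^{j-k}Z_k)\mid\mathcal F_j]\le e^{Z_j}$. By Markov's inequality, $Z_k>c^{k-j}Z_j\log^3n$ is negligible.

The search examines each pair in only one direction, so it can be run on a digraph with independent arcs. A node other than $s$ with no incoming arc is never reached. Nodes have this property independently, each with probability at least $(1-2c/n)^n$. Hence $U_k=\Omega(n)$.

(b) While $T_j\le n^{2/3}$, the conditional mean of $Z_{j+1}$ is at least $(c(1-2\delta_0)-o(1))Z_j$. By Chernoff's bound, $Z_j\ge\log^3n$ then implies $Z_{j+1}\ge Z_j$, outside a negligible event. So $Z_j\le\max\{Z_k,\log^3n\}$ for all $j\le k$.

(c) Let $\mu^\pm$ be the means in (4). Put $x=-S_k/U_k$ and $y=(\pi^+-\pi^-)/(\pi^++\pi^-)$. Then
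$$\frac{|\mu^+-\mu^-|}{\mu^++\mu^-}=\frac{|x+y|}{1+xy}\le|x|+|y|.$$
Since $(1-e^{-w})/w$ is decreasing, $|y|\le(b/a)|M_k|/Z_k$. By Bernstein's inequality, both counts are within $\tilde O(1+\sqrt{\mu^++\mu^-})$ of their means, outside a negligible event. If $Z_{k+1}\ge1$, it follows that $\mu^++\mu^-=\tilde O(Z_{k+1})$ and
$$\frac{|M_{k+1}|}{Z_{k+1}}\le\alpha\frac{|M_k|}{Z_k}+O(X_k/n)+\tilde O(Z_{k+1}^{-1/2}).$$
Using (a), $\nu\ge1/2$ and $\alpha c^{1-\nu}\le1$, we have
$$\alpha^{k-j}Z_j^{-1/2}\le\alpha^{k-j}Z_j^{\nu-1}=\tilde O(Z_k^{\nu-1}).$$
Iterating the recursion therefore gives
$$|M_k|\le O(Z_kX_{k-1}/n)+\tilde O(Z_k^\nu).\tag{16}$$
Thus $X_k\le(1+O(Z_k/n))X_{k-1}+\tilde O(n^\nu)$. Since $\sum_kZ_k\le n$, we get $X_k=\tilde O(n^\nu)$. Substituting this into (16), and using $Z_kn^{\nu-1}\le Z_k^\nu$, proves (c). $\square$

**Proof of Lemma 3.** Fix balanced labels, arbitrarily in the one-cluster model. Call a node set *big* if at most $\kappa/(p_2+q_2)$ nodes of each label lie outside it. A big set has at least $(1-\kappa)n$ nodes, and expected degrees within its complement are at most $\kappa$.

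*Step 1: with probability $1-e^{-\Omega(n)}$, some ball of radius $O(\log n)$ is big.*

Choose $\epsilon>0$ such that $c'=(1-\epsilon)c>1$ and $c(1-(1-\epsilon)\rho')<\kappa$, where $\rho'>0$ solves $\rho'=1-e^{-c'\rho'}$. Fix $1<\theta<c'$ and a sufficiently small $\epsilon'>0$. Put $z_k=\lceil\theta^k\rceil$.

A *trial* starts with one unused node as level $0$. Given level $k$, scan the unused nodes until $z_{k+1}$ neighbours of that level are found. These become used and form level $k+1$. The trial fails if there are too few, and succeeds once $z_k\ge\epsilon'n$. Pairs of unused nodes are never examined.

While at most $\epsilon n/4$ nodes are used, the number of available neighbours is a sum of independent indicators with mean at least $c'z_k$. So failure at level $k$ has probability at most $e^{-\eta z_k}$, for some $\eta>0$. For large $z_k$ this is Chernoff's bound, and for bounded $z_k$ the chance of continuing is bounded below.

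A trial thus succeeds with probability at least $\prod_k(1-e^{-\eta z_k})>0$. Failure at level $k$ uses $O(z_k)$ nodes. Hence, for small $\eta'>0$ and given all earlier trials,
$$\mathbb E\big[e^{\eta'\cdot\#\text{nodes used}}\,\mathbf 1_{\text{failure}}\big]\le1.$$
It follows that failed trials use more than $\epsilon'n$ nodes before the first success with probability at most $e^{-\eta'\epsilon'n}$. Otherwise we obtain a success having used $O(\epsilon'n)\le\epsilon n/4$ nodes in total.

Now reserve $n'=\lceil(1-\epsilon)n/2\rceil$ unused nodes of each label, and continue by breadth-first search from the last level into the reserve. Let $x_j$ be the smaller of the fractions of the two reserved classes reached in $j$ steps.

At each step, the unreached nodes of a class are thinned independently. The product of the retention probabilities through step $j+1$ is at most $e^{-x_jn'(p_2+q_2)}\le e^{-c'x_j}$. Apply Hoeffding's inequality at each of a fixed number of steps. With probability $1-e^{-\Omega(n)}$, the fraction $x_1$ is bounded below and $x_{j+1}\ge1-e^{-c'x_j}-\eta''$, for any prescribed $\eta''>0$. After a bounded number of steps, $x_j$ therefore exceeds any prescribed number below $\rho'$. The ball is then big.

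*Step 2: conditioning on a shortest path.*

Condition on $P=(v_0,\dots,v_d)$ being the lexicographically first shortest path from $s$ to $t$. Then $G'=G-E(P)$ is the random graph conditioned on a decreasing event $\mathcal A$: it has no edge of $P$, and $P$ is the first shortest path in $G'\cup P$.

This event holds when all $v_i$ are isolated, so $\mathbb P(\mathcal A)\ge e^{-O(d)}$. For small $\delta$, Step 1 therefore still applies to $G'$.

Whether a given set $C$ is a specified ball, or a component, depends only on the pairs meeting $C$. Given these pairs, $\mathcal A$ is decreasing in the others. By Harris's inequality, the graph outside $C$ is then dominated by the unconditioned random graph.

For a big ball, a path of length $\lfloor m/4\rfloor$ outside it thus has probability at most $n\kappa^{\lfloor m/4\rfloor}$. Take a union bound over centres and radii. With probability $1-e^{-\Omega(m)}$, all components of $G'$ have diameter at most $m/2+O(\log n)<m$. The same argument without $\mathcal A$ proves the last assertion of the lemma.

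*Step 3: the twigs.*

Condition also on a big set $C$ being a component of $G'$. Domination gives three bounds for the nodes $v_i\notin C$.

* A path in $G'$ from $v_i$ to $v_j$ has length at least $|i-j|$. So two such nodes share a component with probability at most $\sum_{i\ne j}\sum_{\ell\ge|i-j|}\kappa^{\ell-1}2c/n=O_\kappa(cd/n)$.
* The component of some such node contains a cycle with probability at most $(d+1)\sum_\ell\ell\kappa^\ell\,2c/n=O_\kappa(cd/n)$.
* Each such component has more than $k$ nodes with probability at most $(\kappa e^{1-\kappa})^k$, by Chernoff's bound for its exploration. Its expected squared size is therefore $O_\kappa(1)$.

There are at most $1/(1-\kappa)$ big components, so summing over $C$ costs only that factor.

Outside an event of probability $O_\kappa(cd/n)$, then, each $v_i\notin C$ lies in its own tree component with at most $m$ nodes. By Step 2, the indices of the nodes $v_i\in C$ differ by less than $m$. So $d-m$ twigs can be removed.

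Whenever the removal succeeds, the twigs are components of $G'$ that meet $P$ and are not big. The third bound then gives the estimate for $Q$. The case where no big component exists contributes at most $dm^2e^{-\Omega(n)}$. $\square$

**Proof of Lemma 4.** We first show that
$$P_N(\mathcal D^*)=\Omega(P_N(\mathcal D)/m).\tag{17}$$
Together with Lemma 1(a), this gives the lower bound in the lemma.

Choose the roots uniformly, so that the weight of $(G,s,t)$ depends only on its number of edges. If there is a twig at $s$ with bridge $ss'$, replace $ss'$ by $st$ and take $(s',s)$ as the roots. On $\mathcal D$, this operation is injective and preserves weight and distance. If it can be applied $m+1$ times, the component has at most $m(m+1)$ nodes. Hence
$$P_N(\mathcal D)\le(m+1)P_N(\mathcal D^*)+P_N(\mathcal D,\ \text{the component has at most }m(m+1)\text{ nodes}).$$

Given such a small component, the rest of the graph is a supercritical Erdős–Rényi graph. With probability $1-o(1)$ it has a component of size $\Omega(n)$. Joining $s$ to any node of that component gives $\Omega(n)$ members of $\mathcal D^*$, each of relative weight $\Omega(1/n)$. The added edge can be recovered, as the only edge from $s$ to a component of $G-s$ with more than $m(m+1)$ nodes. So the last probability is $O(P_N(\mathcal D^*))$, and (17) follows.

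Next we prove (9) for $\mathcal D$. At most $|D|+1$ deletions and insertions of non-root nodes lead to the balanced model on $N'=2\lfloor N/2\rfloor$ nodes. Lemma 1(c) then gives (9), with $\psi_N(\tau)=P_{N',0,\tau}(\mathcal D)/P_N(\mathcal D)$. In the balanced model each $\tau$ has probability $1/4+O(1/n)$. So these four numbers have average $1+\tilde O(\varepsilon_n)$, by the case $d\le m$ of Theorem 1.

The same argument applies to $\{\operatorname{dist}=m-1\}$, for $N\ge(1-\delta_0)n-m$ and $|D|\le2n^{2/3}$. Call the resulting numbers $\psi'_N$.

Partition $\mathcal D\setminus\mathcal D^*$ into events $\mathcal G'_F$ according to the twig $F$ at $s$, including its bridge. It has $T\le m$ nodes, and the remaining graph has distance $m-1$. Repeat the computation leading to (11). Each successive label in $F$, and that of $t$, now has conditional probability $1/2+\tilde O((|D|+1)/n)$. The sum of $\sigma_u\sigma_v$ over the non-edges is $\tilde O(|D|+1)$. Therefore
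$$\frac{P_{N,D,\tau}(\mathcal G'_F)}{P_N(\mathcal G'_F)}=\mathbb E_{\mu_F}\big[\psi'_{N-T}(\sigma_{s'},\sigma_t)\,\big|\,(\sigma_s,\sigma_t)=\tau\big]+\tilde O((|D|+1)/n).$$
Averaging over $\tau$ makes $(\sigma_{s'},\sigma_t)$ uniform, so the main term has average $1+\tilde O(\varepsilon_n)$.

Summing over $F$ proves (9) for $\mathcal D\setminus\mathcal D^*$. Subtracting from the estimate for $\mathcal D$ proves it for $\mathcal D^*$, with errors larger by a factor $O(m)$, by (17). Finally, we make $\psi_N(\tau)$ nonnegative by replacing it with the left side of (9) at $D=N\bmod2$. This changes it by $\tilde O(1/n)$. $\square$

**Proof of Lemma 5.** By (4),
$$\mathbb E[M_{j+1}\mid\mathcal F_j]=U_je^{-aZ_j}\sinh bM_j-S_j(1-e^{-aZ_j}\cosh bM_j).$$
Hence
$$M_{j+1}=\lambda M_j+\xi_{j+1}+O(T_jX_j/n),\tag{18}$$
where $\xi_{j+1}$ is conditionally centred, with conditional variance at most $cZ_j$.

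(a) By Bernstein's inequality, $|\xi_{j+1}|=\tilde O(\sqrt{Z_j})$ outside a negligible event. Thus
$$E:=\sum_{j<k}|M_{j+1}-\lambda M_j|=O(V_kX_k)+\tilde O(\sqrt{T_k}).$$
Summing over $j<k$, with and without absolute values, gives
$$(\lambda-1)X_k\le\lambda|M_k|+E,\qquad|(\lambda-1)S_k-\lambda M_k|\le E+1.$$
For small $\theta_0$, the first inequality yields $X_k=O(|M_k|)+\tilde O(\sqrt{T_k})$. The second then gives (a).

(b) Put $W_k=M_k/\lambda^k$. By (18),
$$|W_{k+1}-W_k|\le|\xi_{k+1}|\lambda^{-k-1}+O(T_k/n)\max_{j\le k}|W_j|.$$
We have $\mathbb E|\xi_k|\lambda^{-k}\le(\sqrt c/\lambda)^k$, which is summable. Also $\sum_{k\le\log_cn-K}\mathbb ET_k/n=O(c^{-K})$. By Gronwall's inequality, $\max_{k\le\log_cn-K}|W_k|$ is tight. Consequently,
$$\max_{K\le k\le\log_cn-K}|W_k-W_K|\to0$$
in probability as $K\to\infty$, uniformly in large $n$.

For fixed $K$, the labelled neighbourhoods of $s$ and $t$ converge to two independent Poisson($c$) trees, in which each child copies its parent's label with probability $(1+\alpha)/2$. On such a tree, $W_k$ is a martingale bounded in $L^2$. Let $W$ be its limit when the root has label $+1$. Then $\mathbb EW=1$, while $W=0$ on extinction, so $W$ is nonconstant.

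Given generation $k$, the variable $\lambda^kW$ is a signed sum of $Z_k$ independent copies of $W$. On survival $Z_k\to\infty$, so the Kolmogorov–Rogozin inequality gives $\mathbb P(W\ne0)=\rho$. Choose $\eta$ with $\mathbb P(|W|>3\eta)>\rho-\epsilon/4$, and then take $K$ large. $\square$

## 5 Conclusions and Future Work

The expected SPI feature vectors of the two models agree coordinate by coordinate at every sublinear distance, for every mean degree above one. For large mean degree, this agreement ends when the distance becomes linear. The random fixed-source vectors agree in law precisely when $c\alpha^4<1$.

Three questions remain. The logarithmic factor in Theorem 1 has not been optimized. We proved that the term $d/n$ is necessary only for large $c$, and we have not determined the limiting ratio at linear distances. Finally, it would be natural to extend the comparison to more than two clusters, as proposed in [8].
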